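# Exact Constants and Non-Regular Rates in Nonparametric Regression with Fractional Time Series Errors

Claude

*Autonomous unpublished manuscript*

Let $g$ be the mean function, with $k\ge2$ bounded derivatives, of an equidistant regression model. The errors form a causal invertible linear process of known law, with iid innovations of finite variance and spectral density $f(\lambda)\sim c_f|\lambda|^{-\alpha}$, $|\alpha|<1$. For smooth positive innovation densities, Feng and Beran showed that the optimal rate for estimating $g^{(\nu)}(x_0)$ is $n^{-r_\nu}$, where $r_\nu=(1-\alpha)(k-\nu)/(2k+1-\alpha)$. We find the exact constant at interior points for the shortest equal-tailed confidence interval of fixed length, provided that the filter is of FARIMA type or the innovations have four moments. No density is assumed. In this setting the rate $n^{-r_\nu}$ is optimal if and only if the innovations have finite Fisher information. For filters of FARIMA type and innovations with squared Hellinger modulus of order $|t|^q$, $0<q<2$, such as exponential or uniform ones, we also find the optimal rate uniformly in $x_0\in[0,1]$. If $\alpha\ne0$, this rate is $n^{-r_\nu}$ at the left endpoint and polynomially faster at every other fixed point, but never faster than $n^{-(1-\alpha)/2}$.

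*Keywords:* Exact minimax constant, nonparametric regression, long memory, antipersistence, Fisher information, non-regular innovations.

## 1 Introduction

We study the estimation of $g^{(\nu)}(x_0)$ from the observations

$$Y_i=g(i/n)+\xi_i,\qquad i=1,\dots,n.\tag{1.1}$$

Here $g$ has $k>\nu$ bounded derivatives on $[0,1]$, and $\xi_i$ is a causal invertible linear process with iid innovations $\varepsilon_i$ of variance $\sigma^2$. Its spectral density satisfies

$$f(\lambda)\sim c_f|\lambda|^{-\alpha}\quad(\lambda\to0),\qquad c_f>0,\quad -1<\alpha<1.\tag{1.2}$$

The cases $\alpha>0$, $\alpha=0$ and $\alpha<0$ are known as long memory, short memory and antipersistence. We write $d=\alpha/2$.

Stone (1980) found the optimal rate for independent errors, and Hall and Hart (1990) found it for Gaussian errors with $\alpha\ge0$ and $\nu=0$. Feng and Beran (2013) unified these results. Under Stone's conditions, which require a positive and twice differentiable innovation density, they obtained the optimal rate $n^{-r_\nu}$ with

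$$r_\nu=\frac{(1-\alpha)(k-\nu)}{2k+1-\alpha}.$$

Their theorem does not give the constant. It also leaves open what happens when the conditions fail, and their Remark 2 names the exponential distribution as such a case.

This paper addresses both questions, for an error process of known law.

1. Suppose that the filter is of FARIMA type or that $E\varepsilon_0^4<\infty$. At interior points we find the limit of $n^{r_\nu}$ times the minimax half-length of an equal-tailed confidence interval. For a given spectral density, the innovation law enters only through $\sigma^2J$, where $J$ is its Fisher information. The limit is positive exactly when $J<\infty$ (Theorem 2).
2. For filters of FARIMA type and innovations with squared Hellinger modulus of order $|t|^q$, $0<q<2$, we find the optimal rate at every point, without logarithmic loss (Theorem 3).
3. For filters of FARIMA type with $\alpha\ne0$, the innovations preceding the sample impose a lower bound that holds for every innovation law of finite variance. As a result, $n^{-r_\nu}$ is always optimal at $x_0=0$, although it need not be at $x_0=1$ (Theorems 1 and 3).

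The closest earlier work is as follows. Gaussian fractional noise has a well-developed minimax theory, including asymptotic equivalence (Wang, 1996; Schmidt-Hieber, 2014). In Gaussian models, sharp results for linear functionals follow from the link with optimal recovery (Donoho, 1994; Armstrong and Kolesár, 2018), and we use this link. Hallin et al. (1999) proved local asymptotic normality for parametric regression with non-Gaussian FARIMA errors. For independent data, Young, Shah and Samworth (2026) construct a local polynomial estimator that adapts to the error law. Its mean squared error is governed by the Fisher information and is minimax up to an explicit factor.

For independent one-sided errors, the rate $n^{-k/(qk+1)}$ is known from Hall and Van Keilegom (2009) and Jirak, Meister and Reiß (2014). Meister and Reiß (2013) treat densities with jumps, and Reiß and Selk (2017) treat integral functionals. Gruber and Jirak (2022) estimate the coefficient function of a first-order autoregression with irregular innovations. These results do not transfer to (1.1) simply by inverting the filter. The inverse filter involves unobserved data, and $g^{(\nu)}(x_0)$ is a nonlocal functional of the filtered mean.

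Section 2 introduces the linear estimator and the error process. The theorems are stated in Section 3 and the lemmas behind them in Section 4. All proofs are in the appendix.

## 2 The linear estimator and the error process

### 2.1 Local polynomial weights

Fix integers $k\ge2$ and $0\le\nu<k$, and a number $B>0$. Let $\mathcal C^k(B)$ consist of the $k$ times differentiable functions on $[0,1]$ with $|g^{(i)}|\le B$ for $0\le i\le k$. Positive constants $c,C$ may change from line to line. They never depend on $n$ or $g$, and they depend on $x_0$ only where that point is said to be fixed.

Take a bandwidth $h\to0$ with $m=nh\to\infty$, and put $M=\max(nx_0,8m)$. Let $\omega\in C_c^\infty(-1,0)$ be nonnegative and nonzero. Fit a polynomial of degree $k-1$ by least squares with weights $\omega((i-M)/m)$, and write its $\nu$-th derivative at $x_0$ as $\sum w_iY_i$. The normalized Gram matrices converge to a positive definite limit. Hence $w_i=h^{-\nu}m^{-1}(\omega P_n)((i-M)/m)$ for polynomials $P_n$ of degree less than $k$ with bounded coefficients. The fit is exact for polynomials of degree less than $k$, so

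$$|w_i|+m|w_i-w_{i+1}|\le Ch^{-\nu}m^{-1},\qquad\Big|\sum w_ig(i/n)-g^{(\nu)}(x_0)\Big|\le Ch^{k-\nu}.\tag{2.1}$$

We shall use the bandwidths

$$h_q=n^{-(1/q-d)/(k+1/q-d)},\qquad0<q\le2.$$

Note that $h_2^{k-\nu}=n^{-r_\nu}$, and that $h_q/h_2$ is a negative power of $n$ when $q<2$.

### 2.2 The error process

The following condition is assumed throughout.

**(A)** $\xi_i=\sum_{j\ge0}a_j\varepsilon_{i-j}$, with $a_0=1$ and $\sum a_j^2<\infty$. The $\varepsilon_i$ are iid with mean zero and variance $\sigma^2\in(0,\infty)$. The function $A(z)=\sum a_jz^j$ is outer, and (1.2) holds.

That $A$ is outer means that $\varepsilon_i$ lies in the closed linear span of $\xi_j$, $j\le i$. This holds when $1/A$ has square summable coefficients, as in Feng and Beran (2013). We say that the filter is *of FARIMA type* if it satisfies the stronger condition

**(F)** $A(z)=(1-z)^{-d}A_0(z)$, where $A_0$ is analytic and has no zeros in a neighbourhood of the closed unit disc.

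Every causal invertible FARIMA process satisfies (F). We use the following coefficient bound (Flajolet and Odlyzko, 1990). If $F$ is analytic near the closed unit disc and $s$ is real, then

$$\text{the $j$-th coefficient of }(1-z)^{-s}F(z)\text{ is }O\big((1+j)^{s-1}\big).\tag{2.2}$$

For $s=0,-1,-2,\dots$ the coefficients decay geometrically.

Summation by parts in (2.1) gives $|\sum w_je^{\mathrm ij\lambda}|\le Ch^{-\nu}(1+m|\lambda|)^{-1}$ for $|\lambda|\le\pi$. Under (A), therefore, $\operatorname{var}(\sum w_i\xi_i)\le Ch^{-2\nu}m^{\alpha-1}$. For $h=h_2$ we recover the bound of Beran and Feng (2002):

$$E\Big(\sum w_iY_i-g^{(\nu)}(x_0)\Big)^2\le Cn^{-2r_\nu},\qquad x_0\in[0,1].\tag{2.3}$$

## 3 Optimal rates and constants

### 3.1 Conditions on the innovations

For an arbitrary innovation law, define $J\in(0,\infty]$ by

$$J^{-1}=\inf\{E\phi^2(\varepsilon_0):\ \phi\in C_c^\infty(\mathbb R),\ E\phi'(\varepsilon_0)=1\}.\tag{3.1}$$

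By Huber (1964), $J$ is finite if and only if $\varepsilon_0$ has an absolutely continuous density $f_\varepsilon$ with $\int(f_\varepsilon')^2/f_\varepsilon<\infty$, and then $J$ equals this integral. One always has $\sigma^2J\ge1$, with equality only for the normal law. The conditions of Feng and Beran (2013) imply $J<\infty$.

If there is a density, put $H^2(t)=\int\{f_\varepsilon^{1/2}(x-t)-f_\varepsilon^{1/2}(x)\}^2dx$. Our non-regularity condition is

**(H$_q$)** $0<q<2$, and $c|t|^q\le H^2(t)\le C|t|^q$ for all small $|t|$.

The upper bound then holds for all $t$. Centred exponential and uniform laws have $q=1$. Centred gamma and Weibull laws with shape parameter $q<2$ satisfy (H$_q$). Densities with jumps, poles or cusps inside the support give further examples; see Ibragimov and Has'minskii (1981, Chapters V and VI).

### 3.2 Lower bounds

Fix $\beta\in(0,1/2)$ and put $z_\beta=\Phi^{-1}(1-\beta)$, where $\Phi$ is the standard normal distribution function. We use the criterion of Huber (1968). An estimator $\hat g$ *has radius* $\rho$ if

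$$P_g\{\hat g-g^{(\nu)}(x_0)>\rho\}\le\beta\quad\text{and}\quad P_g\{\hat g-g^{(\nu)}(x_0)<-\rho\}\le\beta\qquad\text{for all }g\in\mathcal C^k(B).$$

Let $R_n(x_0)$ be the infimum of the radii of all estimators based on $Y_1,\dots,Y_n$.

**Remark 1.** This criterion refines the usual definition of an optimal rate. If $R_n\ge c\psi_n$ for some $\beta$, then $\psi_n$ is a lower bound to the convergence rate in the sense of Feng and Beran. If $R_n=O(\psi_n)$, or $o(\psi_n)$, for every $\beta$, then a single estimator has error $O_P(\psi_n)$, or $o_P(\psi_n)$, uniformly in $g$. To construct it, take closed confidence intervals $I_s$ of half-length $R_n+\psi_n/n$ at the levels $\beta=2^{-s}$, $s\ge2$. Choose a point of $\bigcap_{s\ge s_0}I_s$, for the least $s_0$ that makes this set nonempty. With probability at least $1-2^{2-s}$, both this point and the true value lie in $I_s$.

For a function $u$ on $\mathbb R$, let $\hat u(t)=\int u(x)e^{-\mathrm itx}dx$ and $\|u\|_{(\alpha)}^2=(2\pi)^{-1}\int|t|^\alpha|\hat u(t)|^2dt$. Define

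$$\Lambda=\sup\{u^{(\nu)}(0):\ u\in C_c^\infty(\mathbb R),\ \|u\|_{(\alpha)}\le1,\ \|u^{(k)}\|_\infty\le1\},\qquad\gamma=\frac{2(k-\nu)}{2k+1-\alpha}.$$

The number $\Lambda$ depends only on $k,\nu,\alpha$, and lies in $(0,\infty)$ by Lemma 1. Put

$$C_*=\Lambda B^{1-\gamma}\Big(\frac{2\pi c_f\,z_\beta^2}{\sigma^2J}\Big)^{\gamma/2},\tag{3.2}$$

with $C_*=0$ if $J=\infty$. The effect of the unobserved past is measured by

$$\pi_n(x_0)=\begin{cases}n^{d-1/2}\max(x_0,h_2)^{d-1/2-\nu},&d\ne0,\\0,&d=0.\end{cases}$$

**Theorem 1** *Consider model (1.1) under (A).*

*(a) For each fixed $x_0\in[0,1]$, $\liminf_n n^{r_\nu}R_n(x_0)\ge C_*$.*

*(b) If (F) holds, then $R_n(x_0)\ge c\,\pi_n(x_0)$ for all large $n$ and all $x_0\in[0,1]$.*

*(c) If (F) and (H$_q$) hold, then $R_n(x_0)\ge c\,h_q^{k-\nu}$ for all large $n$ and all $x_0\in[0,1]$.*

Part (a) and (2.3) contain Theorems 1 and 2 of Feng and Beran (2013), with their conditions on the density replaced by $J<\infty$.

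**Remark 2.** Part (b) applies even to discrete innovations. For $d\ne0$ we have $\pi_n(0)=n^{-r_\nu}$. Thus, under (F) with $d\neq0$, local polynomial fitting is rate optimal at the left endpoint for every innovation law allowed by (A).

### 3.3 Achievability

**Theorem 2** *Assume (A), and assume either (F) or $E\varepsilon_0^4<\infty$. Then, for each fixed $x_0\in(0,1)$ and each $\beta\in(0,1/2)$,*

$$\lim_{n\to\infty}n^{r_\nu}R_n(x_0)=C_*.$$

*In particular, $n^{-r_\nu}$ is the optimal rate at $x_0$ if and only if $J<\infty$.*

Compared with Gaussian errors having the same spectral density, the optimal radius is multiplied asymptotically by $(\sigma^2J)^{-\gamma/2}$. The next theorem gives the order of $R_n$ in the non-regular case.

**Theorem 3** *Assume (A), (F) and (H$_q$). For each $\beta\in(0,1/2)$ there are $c,C>0$ such that, for all large $n$ and all $x_0\in[0,1]$,*

$$c\{h_q^{k-\nu}+\pi_n(x_0)\}\le R_n(x_0)\le C\{h_q^{k-\nu}+\pi_n(x_0)\}.$$

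*In particular, if $d\ne0$, the optimal rate is $n^{-r_\nu}$ at $x_0=0$. At each fixed $x_0\in(0,1]$ it is $n^{-s}$, where*

$$s=\min\Big\{\frac{(k-\nu)(1/q-d)}{k+1/q-d},\ \frac12-d\Big\}>r_\nu.$$

*If $d=0$, it is $n^{-(k-\nu)/(qk+1)}$ at every point.*

**Remark 3.** Take exponential innovations and $k=2$. For $d=1/4$, the optimal rate for $g'$ is $n^{-1/9}$ at the left endpoint and $n^{-1/4}$ at the right endpoint. For $g$ itself at an interior point, it is $n^{-2/3}$ when $d=0$, but only $n^{-3/5}$ when $d=-1/10$. So antipersistence, which always improves the regular rate, can worsen the non-regular one.

**Remark 4.** The estimators behind Theorems 2 and 3 use the filter and the innovation law, and no adaptation to these is claimed. If neither (F) nor the fourth moment condition holds, we do not determine the constant. In that case the linear part of the proof of Theorem 2 still bounds the upper limit by (3.2) with $\sigma^2J$ replaced by $1$.

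## 4 Auxiliary results

### 4.1 Notation

We write $\Delta y_j=y_j-y_{j-1}$ and denote convolution by $*$. Coefficient sequences vanish at negative indices. Put $a_*=(2\pi c_f)^{1/2}/\sigma$, so that $|A(e^{\mathrm i\lambda})|\sim a_*|\lambda|^{-d}$. When $h=h_q$ and $m=nh$, put

$$\delta=m^{-1/q}=h^km^{-d}=n^{-k}m^{k-d}.\tag{4.1}$$

Both upper bounds start from a linear estimator, whose stochastic error is a weighted sum of innovations. We then subtract a nonlinear estimate of this sum.

### 4.2 A nearly optimal kernel

**Lemma 1** *We have $0<\Lambda<\infty$, and for $s>0$*

$$\Omega(s):=\sup\{u^{(\nu)}(0):u\in C_c^\infty,\ \|u\|_{(\alpha)}\le s,\ \|u^{(k)}\|_\infty\le B\}=\Lambda B^{1-\gamma}s^\gamma.$$

*For each $\kappa>0$ there are $K\in C_c^\infty$ and a bounded, compactly supported function $\mu$ such that $s\|K\|_{(-\alpha)}+B\|\mu\|_1\le\Omega(s)+\kappa$ and*

$$u^{(\nu)}(0)=\int Ku+\int\mu u^{(k)}\tag{4.2}$$

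*whenever $u$ has a locally bounded $k$-th derivative.*

In this notation $C_*=\Omega(z_\beta a_*J^{-1/2})$, with $\Omega(0)=0$. The next lemma shows that the innovations which matter for a kernel estimator lie close to $nx_0$. This is where we use that $A$ is outer.

**Lemma 2** *Let $K\in C_c^\infty$, $m\to\infty$, and $W_j=m^{-d-1/2}\sum_iK((i-nx_0)/m)a_{i-j}$. Then*

$$\|W\|_2\to a_*\|K\|_{(-\alpha)},\qquad\|W\|_\infty\to0,\qquad\lim_{T\to\infty}\limsup_n\sum_{|j-nx_0|>Tm}W_j^2=0.$$

### 4.3 Recovering the innovations

Let $b_j$ be the coefficients of $1/A$, and let $\mathcal F_0=\sigma(\varepsilon_l:l\le0)$. For $1\le j\le n$ put

$$X_j=\sum_{l=1}^jb_{j-l}Y_l,\qquad\theta_j=X_j-\varepsilon_j.$$

The innovations $\varepsilon_1,\dots,\varepsilon_j$ cancel in $\theta_j$. Hence $\theta_j$ is $\mathcal F_0$-measurable, and given $\mathcal F_0$ the $X_j$ follow a regression model with iid errors.

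**Lemma 3** *Assume (F) and fix $c_0>0$. Let $m\ge n^{c_0}$ and $8m\le M\le n$. If $d\ne0$, assume also $m\le n^{-c_0}M$. There are an integer $p$, a constant $C$, and events $E_n\in\mathcal F_0$ with $P(E_n)\ge1-C/n$, on which the following holds. For every $g\in\mathcal C^k(B)$ and every set $I\subset[M/2,n]$ of at most $2m$ consecutive integers, some polynomial $P$ of degree less than $p$ satisfies*

$$\max_{j\in I}|\theta_j-P(j)|\le Cn^{-k}m^{k-d}.$$

**Lemma 4** *Assume (F) or $E\varepsilon_0^4<\infty$. Fix $x_0\in(0,1)$ and $T>0$, and let $m=nh_2$. Let the deterministic weights $V_j$ vanish for $|j-nx_0|>Tm$, with $\|V\|_2=O(1)$ and $\|V\|_\infty\to0$. Let $\chi$ have bounded first and second derivatives, with $E\chi'(\varepsilon_0)=0$. Then there are statistics $S_n$ such that*

$$S_n-\sum_jV_j\chi(\varepsilon_j)\to0$$

*in probability, uniformly over $\mathcal C^k(B)$.*

### 4.4 Scores for non-regular innovations

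When $d>0$ and $\nu=0$, the weights of the innovations in a linear estimator are not summable. The bias of local estimates of $\theta_j$ can then accumulate. The following substitutes for the score function remove this bias to any prescribed order.

**Lemma 5** *Assume (H$_q$) and fix an integer $N\ge2$. For all small $\tau>0$ there is a function $\phi_\tau$ with $\|\phi_\tau\|_\infty\le C\tau^{1-q}$ such that, for $|t|\le\tau$,*

$$|E\phi_\tau(\varepsilon_0+t)-t|\le C\tau|t/\tau|^N,\qquad\operatorname{var}\phi_\tau(\varepsilon_0+t)\le C\tau^{2-q}.$$

*The constant $C$ does not depend on $\tau$.*

**Lemma 6** *Assume (H$_q$), fix $p$ and $C_0$, and let $\delta=m^{-1/q}$. Let $I$ consist of between $m$ and $2m$ consecutive integers. Suppose that $X_j=\theta_j+\varepsilon_j$ on $I$, where $\theta$ is deterministic and within $C_0\delta$ of a polynomial of degree less than $p$. For large $m$ and $C\delta\le\rho\le c$, there is an estimator $\tilde\theta$, using only indices of one prescribed parity, such that for all such $\theta$*

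$$P\Big\{\max_{j\in I}|\tilde\theta_j-\theta_j|>\rho\Big\}\le Ce^{-c(\rho/\delta)^q}+Ce^{-c\sqrt m}.$$

## Appendix: Proofs

**Proof of Lemma 1.** Choose $K_0\in C_c^\infty$ with $\int K_0P=P^{(\nu)}(0)$ for all polynomials $P$ of degree less than $k$. Taylor's formula with integral remainder gives (4.2) for $K_0$ and some bounded, compactly supported $\mu_0$. Thus $\Lambda\le\|K_0\|_{(-\alpha)}+\|\mu_0\|_1<\infty$, and clearly $\Lambda>0$.

For $u(x)=Bb^kv(x/b)$ we have $\|u\|_{(\alpha)}=Bb^{k+1/2-d}\|v\|_{(\alpha)}$ and $u^{(\nu)}(0)=Bb^{k-\nu}v^{(\nu)}(0)$. Choosing $b$ with $Bb^{k+1/2-d}=s$ gives the formula for $\Omega$.

The rest is the duality argument of optimal recovery. On $C_c^\infty$,

$$|u^{(\nu)}(0)|\le\Omega(s)\max\{\|u\|_{(\alpha)}/s,\ \|u^{(k)}\|_\infty/B\}.$$

Embed $C_c^\infty$ in $L^2\times C_0$ by $u\mapsto(|t|^d\hat u,u^{(k)})$ and apply the Hahn–Banach theorem. This gives a real tempered distribution $K_1$, with $|t|^{-d}\hat K_1\in L^2$, and a finite signed measure $\mu_1$. They satisfy (4.2) on $C_c^\infty$, and

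$$s\|K_1\|_{(-\alpha)}+B\|\mu_1\|_{TV}\le\Omega(s).$$

Put $\psi=\mu_0-\mu_1$. Subtracting the two representations gives $K_1-K_0=(-1)^k\psi^{(k)}$, so $\int|t|^{2k-\alpha}|\hat\psi|^2<\infty$. Since $\hat\psi$ is also bounded, $\psi$ lies in the $L^2$-Sobolev space of order $k-d$. Being a finite measure, it is then an integrable function as well.

By mollifying and then cutting off, we can approximate $\psi$ in both norms by some $\psi_1\in C_c^\infty$. Take $K=K_0+(-1)^k\psi_1^{(k)}$ and $\mu=\mu_0-\psi_1$. Integration by parts gives (4.2), and the norms of $K$ and $\mu$ are arbitrarily close to those of $K_1$ and $\mu_1$. ◇

**Proof of Lemma 2.** Put $K_n(t)=m^{-1}\sum_jK((j-nx_0)/m)e^{-\mathrm it(j-nx_0)/m}$ and

$$\Psi_n(t)=m^{-d}A(e^{\mathrm it/m})K_n(t)\,1\{|t|\le\pi m\}.$$

Fourier inversion and Parseval's identity give

$$W_j=\frac{m^{-1/2}}{2\pi}\int\Psi_n(t)e^{\mathrm it(j-nx_0)/m}dt,\qquad\|W\|_2^2=\frac1{2\pi}\int|\Psi_n|^2.\tag{A.1}$$

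We show that $\Psi_n$ converges in $L^2$ to $\Psi(t)=a_*(-\mathrm it)^{-d}\hat K(t)$.

Since $A$ is outer and $A(0)>0$,

$$A(e^{\mathrm i\lambda})=a_*(1-e^{\mathrm i\lambda})^{-d}\exp\{v(\lambda)+\mathrm i\tilde v(\lambda)\}\quad\text{a.e.}$$

Here $v$ is even and integrable, $v(\lambda)\to0$ as $\lambda\to0$, and $\tilde v$ is the conjugate function of $v$. Fix $T$ and write $v=v_1+v_2$, with $v_1=v\,1\{|\lambda|\le2T/m\}$. Conjugation is a contraction in $L^2$, so

$$\int_{-T}^T\tilde v_1(t/m)^2dt\le m\|v_1\|_2^2\to0.$$

For $|\lambda|\le T/m$, evenness gives

$$|\tilde v_2(\lambda)|=\frac1{2\pi}\Big|\int_{2T/m}^\pi v(s)\Big(\cot\frac{\lambda-s}2+\cot\frac{\lambda+s}2\Big)ds\Big|\le\frac{CT}m\int_{2T/m}^\pi\frac{|v(s)|}{s^2}ds\to0.$$

By Poisson summation, $K_n(t)=\hat K(t)+O(m^{-N})$ on $|t|\le\pi m$, for every $N$. Hence $\Psi_n\to\Psi$ in measure on bounded sets. For a small $\kappa>0$ we have $|\Psi_n(t)|^2\le C|t|^{-\alpha}(1+|t|)^{-4}$ on $|t|\le\kappa m$. The integral of $|\Psi_n|^2$ over the remaining range is $O(m^{-3-\alpha})$, because $f$ is integrable. Convergence in $L^2$ follows, and with it the first assertion.

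Now approximate $\Psi$ in $L^2$ by a function in $C_c^\infty$. By (A.1), for large $n$ the sequence $W$ is as close as we wish in $\ell^2$ to $m^{-1/2}U((j-nx_0)/m)$, where $U$ is a fixed Schwartz function. This proves the other two assertions. ◇

**Proof of Lemma 3.** Choose $p\ge k+1$ with $pc_0\ge2k+1$. If the $p$-th differences of a sequence on $I$ are bounded by $\Theta$, then by Newton's formula the sequence is within $(2m)^p\Theta$ of a polynomial of degree less than $p$. We apply this to the parts of $\theta$ separately.

The random part is $\sum_{l=1}^jb_{j-l}\xi_l-\varepsilon_j$. By (2.2), $\Delta^pb$ is summable, and $(\Delta^pb)*\xi=\Delta^p\varepsilon$. So the $p$-th difference of the random part is $-\sum_{l\le0}(\Delta^pb)_{j-l}\xi_l$. For all $j\ge M/2$ this is bounded by

$$C\sum_{l\le0}(M+|l|)^{-d-1-p}|\xi_l|,$$

which has expectation at most $CM^{-d-p}$. If $d\ne0$, then $m^pM^{-d-p}\le n^{-k-1}$. If $d=0$, geometric decay gives instead an expectation $O(e^{-cM})$. In both cases Markov's inequality gives events $E_n$ on which the random part has approximation error $O(n^{-k})$.

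The deterministic part is $\bar b*y$. Here $\bar b_j$ are the coefficients of $(1-z)^{-k}/A(z)$, and $y_l=\Delta^k\{g(l/n)1(l\ge1)\}$. We have $|y_l|\le C$ for $1\le l\le k$, and $|y_l|\le Bn^{-k}$ for $l>k$. By (2.2),

$$|\bar b_j|\le C(1+j)^{k-d-1},\qquad|\Delta^p\bar b_j|\le C(1+j)^{k-d-1-p}.$$

Let $j_0=\min I$, and split the convolution into three ranges.

- The terms with $l>j_0-m$ contribute at most $Cn^{-k}m^{k-d}$ on $I$.
- The terms with $k<l\le j_0-m$ contribute a sequence whose $p$-th differences on $I$ are at most $Cn^{-k}m^{k-d-p}$.
- The terms with $l\le k$ contribute $p$-th differences of size $O(M^{k-d-1-p})$, or $O(e^{-cM})$ if $d=0$. Multiplied by $m^p$, this is $O(n^{-k})$.

Adding the approximation errors proves the lemma. ◇

**Proof of Lemma 4.** Let $I=\{j:|j-nx_0|\le Tm\}$ and $y_j=V_j\chi'(\varepsilon_j)$. The $y_j$ are independent and centred.

*The case (F).* Apply Lemma 3 with $M=nx_0$ and with $(T+1)m$ in place of $m$. Let $\Pi$ be the orthogonal projection of $\mathbb R^I$ onto the polynomials of degree less than $p$. Put

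$$\hat\varepsilon=X-\Pi X=\varepsilon-\Pi\varepsilon+\mu,\qquad\mu=\theta-\Pi\theta.$$

The vector $\mu$ is $\mathcal F_0$-measurable, and $\|\mu\|_2\le C$ on $E_n$ by (4.1). Also $E\|\Pi\varepsilon\|_2^2=p\sigma^2$. For $S_n=\sum V_j\chi(\hat\varepsilon_j)$, Taylor's formula gives

$$S_n-\sum V_j\chi(\varepsilon_j)=\langle y,\mu\rangle-\langle\Pi y,\Pi\varepsilon\rangle+O\big(\|V\|_\infty\|\mu-\Pi\varepsilon\|_2^2\big).$$

On $E_n$, the conditional second moment of $\langle y,\mu\rangle$ is $O(\|V\|_\infty^2)$. So is $E\|\Pi y\|_2^2$. Thus all three terms are $O_P(\|V\|_\infty)$.

*The case $E\varepsilon_0^4<\infty$.* Define $Q:\ell^2(\mathbb Z)\to\mathbb R^{n-1}$ by $Q_{il}=\Delta a_{i-l}$, $2\le i\le n$. With $\tau=n^{-1/2}$, put

$$\hat\varepsilon=Q^*(QQ^*+\tau)^{-1}(\Delta Y_i)_{i=2}^n,\qquad\mathbf R=\mathbf I-Q^*(QQ^*+\tau)^{-1}Q.$$

The operator $\mathbf R$ is symmetric, and $0\le\mathbf R\le\mathbf I$. We have $\hat\varepsilon=e+\mu$, where $e_j=\varepsilon_j-\sum_l\mathbf R_{jl}\varepsilon_l$ and $\|\mu\|_2\le B(n\tau)^{-1/2}\to0$. Since $\chi$ is Lipschitz, $\sum V_j\{\chi(\hat\varepsilon_j)-\chi(e_j)\}\to0$ uniformly in $g$. Put

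$$F=\sum_jV_j\{\chi(e_j)-\chi(\varepsilon_j)\}.$$

The number $EF$ does not depend on $g$, so we may take $S_n=\sum V_j\chi(\hat\varepsilon_j)-EF$. It remains to prove that $\operatorname{var}F\to0$.

If $\mathbf 1_j$ denotes the $j$-th unit vector, then

$$\sum_l\mathbf R_{jl}^2\le\mathbf R_{jj}=\min_v\{\|\mathbf 1_j-Q^*v\|_2^2+\tau\|v\|_2^2\}.$$

The Fourier transform of $\Delta a$ is nonzero almost everywhere, so the sequences $(\Delta a_{i-l})_l$, $i\in\mathbb Z$, span a dense subspace of $\ell^2$. Approximate $\mathbf 1_0$ by a fixed finite combination of them, and translate this combination by $j$. For large $n$ and all $j\in I$, the translate uses only rows of $Q$. Since $\tau\to0$,

$$\kappa_n:=\max_{j\in I}\sum_l\mathbf R_{jl}^2\to0.$$

The Efron–Stein inequality states that $\operatorname{var}F\le\sum_lE\operatorname{var}_lF$, where $\operatorname{var}_l$ is the variance with respect to $\varepsilon_l$ alone. It extends to countably many variables by martingale convergence. The term $j=l$ of $F$ has second moment at most $CV_l^2\kappa_n$. The other terms depend on $\varepsilon_l$ through $F_l=\sum_{j\ne l}V_j\chi(e_j)$. As a function of $\varepsilon_l$, this has first derivative $-G_l$ and second derivative bounded by $Cu_l$, where

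$$G_l=\sum_{j\ne l}\mathbf R_{jl}V_j\chi'(e_j),\qquad u_l=\sum_j|V_j|\mathbf R_{jl}^2.$$

For independent copies $\varepsilon',\varepsilon''$ of $\varepsilon_l$, expansion about $\varepsilon_l$ gives

$$|F_l(\varepsilon')-F_l(\varepsilon'')|\le|G_l||\varepsilon'-\varepsilon''|+Cu_l\{(\varepsilon'-\varepsilon_l)^2+(\varepsilon''-\varepsilon_l)^2\}.$$

As the fourth moment is finite, $E\operatorname{var}_lF_l\le C(EG_l^2+u_l^2)$.

By the Cauchy–Schwarz inequality and $\sum_j\mathbf R_{jl}^2\le1$, we have $\sum u_l^2\le\kappa_n\|V\|_2^2$. Let $\mathbf R^\circ$ be the off-diagonal part of $\mathbf R$. Its norm is at most $2$, so

$$\sum_lEG_l^2\le2E\|\mathbf R^\circ y\|_2^2+8\sum_jV_j^2E\{\chi'(e_j)-\chi'(\varepsilon_j)\}^2\le C\kappa_n\|V\|_2^2.$$

In the last step we used that the $y_j$ are independent and centred. Hence $\operatorname{var}F=O(\kappa_n)$. ◇

**Proof of Lemma 5.** Write $f_t=f_\varepsilon(\cdot-t)$. We start from the bounded test function used in Hellinger estimation (see Baraud and Birgé, 2018),

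$$\psi=(\sqrt{f_\tau}-\sqrt{f_0})/(\sqrt{f_\tau}+\sqrt{f_0}),\qquad0/0=0.$$

It satisfies $\int\psi(f_\tau-f_0)=H^2(\tau)$ and $\int\psi^2f_0\le H^2(\tau)$. Let $\psi_\tau$ be its positive or its negative part, chosen so that $|\int\psi_\tau(f_\tau-f_0)|\ge H^2(\tau)/2$. Then $0\le\psi_\tau\le1$ and

$$\|\psi_\tau\sqrt{f_t}\|_2\le H(\tau)+H(t).\tag{A.2}$$

Put $G_\tau(s)=\tau^{-q}\int\psi_\tau(f_{\tau s}-f_0)$. For small $\tau$, the function $G=G_\tau$ satisfies

$$G(0)=0,\qquad|G(1)|\ge c,\qquad G(s)\ge-C|s|^{q/2},$$

$$|G(s)-G(s')|\le C|s-s'|^{q/2}(1+|s|+|s'|)^{q/2}.$$

The last bound follows from (A.2) and the Cauchy–Schwarz inequality. The one-sided bound follows in the same way from $\psi_\tau\ge0$ and $f_t-f_0\ge2\sqrt{f_0}(\sqrt{f_t}-\sqrt{f_0})$.

Let $\mathcal G$ be the set of all functions with these four properties. It is compact for locally uniform convergence, and such convergence in $\mathcal G$ implies convergence as tempered distributions. Moreover, $\mathcal G$ contains no polynomial. Indeed, a polynomial in $\mathcal G$ is linear, because it grows at most like $|s|^q$ with $q<2$. Its slope is then zero by the one-sided bound, which contradicts $|G(1)|\ge c$.

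It suffices to show that every sequence $\tau\to0$ has a subsequence along which the assertion holds with some constant. Choose the subsequence so that $G_{2^{-j}\tau}\to G_j^*\in\mathcal G$ for each integer $j\ge0$. Consider the smooth functions

$$s\mapsto\int\omega(y)G_j^*(2^j(s+y))\,dy,\qquad\omega\in C_c^\infty,\ j\ge0.$$

We claim that their vectors of derivatives of orders $0,\dots,N-1$ at zero span $\mathbb R^N$. If not, a single nonzero differential operator with constant coefficients annihilates all the distributions $G_j^*(2^j\cdot)$. Its symbol has finitely many zeros, so the Fourier transform of $G_j^*$ is supported in $[-C2^{-j},C2^{-j}]$. A limit point of $(G_j^*)$ in $\mathcal G$ then has Fourier transform supported at zero. It is therefore a polynomial, which is impossible.

Choose pairs $(\omega_i,j_i)$, $1\le i\le N$, whose vectors form a basis, and put $\tau_i=2^{-j_i}\tau$. The vectors formed with $G_{\tau_i}$ in place of $G_{j_i}^*$ converge to this basis. Hence, far enough along the subsequence, there are bounded coefficients $\lambda_i(\tau)$ for which

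$$L_\tau(s)=\sum_i\lambda_i(\tau)\int\omega_i(y)G_{\tau_i}(2^{j_i}(s+y))\,dy$$

has the same derivatives of orders $0,\dots,N-1$ at zero as the function $s\mapsto s$. Its $N$-th derivative is bounded on $[-1,1]$, uniformly in $\tau$. Define

$$\phi_\tau(x)=\tau\sum_i\lambda_i(\tau)\tau_i^{-q}\int\omega_i(y)\{\psi_{\tau_i}(x+\tau y)-E\psi_{\tau_i}(\varepsilon_0)\}\,dy.$$

Then $E\phi_\tau(\varepsilon_0+t)=\tau L_\tau(t/\tau)$, and Taylor's formula gives the bound on the mean. The supremum bound is immediate. By (A.2), the variance is at most $C\tau^{2-2q}\tau^q$ for $|t|\le\tau$. ◇

**Proof of Lemma 6.** Express polynomials in the variable $(j-\min I)/(2m)$, and let $\|P\|$ be the largest absolute coefficient. Let $P^*$ approximate $\theta$ as in the statement. Let $\Pi$ denote the least squares polynomial fit of degree less than $p$ on the indices of the prescribed parity. Each coefficient of this fit is a linear form with weights $O(1/m)$.

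Take $\phi_\tau$ from Lemma 5 with $N=2$. For a deterministic $P$ with $\|P-P^*\|\le t$, put

$$P^+=P+\Pi\{\phi_{Dt}(X_j-P(j))\},$$

where $D\ge2p$. If $t\ge C_0\delta$ and $Dt$ is small, then $|\theta_j-P(j)|\le2pt$, and Lemma 5 gives $\|EP^+-P^*\|\le C(\delta+t/D)$. We can therefore fix $D$, $C_1$ and $t_0$ so that this bias is at most $t/8$ for $C_1\delta\le t\le t_0$.

Up to a constant, each coefficient of $P^+$ is a sum of independent terms of size $O(t^{1-q}/m)$, with total variance $O(t^{2-q}/m)$. Bernstein's inequality gives

$$P\{\|P^+-P^*\|>t/4\}\le Ce^{-cmt^q}.\tag{A.3}$$

We iterate this step, using Le Cam's discretization device. At most $3^p$ points of the lattice $t\mathbb Z^p$ lie within $t$ of $P^*$, so (A.3) holds for all of them simultaneously, with a larger $C$. Round $P^+$ to the lattice $(t/2)\mathbb Z^p$. Outside the exceptional event, the result lies within $t/2$ of $P^*$.

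Let $t_1\in(t_0/2,t_0]$ have the form $2^S\rho/(2p)$, with an integer $S\ge0$. To obtain a starting value, split the available indices into $\lfloor\sqrt m\rfloor$ interlaced arithmetic progressions. The least squares coefficients on each progression have bias $O(\delta)$ and variance $O(m^{-1/2})$. By the Chebyshev and Hoeffding inequalities, their coordinatewise median is within $t_1/2$ of $P^*$, except with probability $Ce^{-c\sqrt m}$. Round this median to $t_1\mathbb Z^p$.

Now apply the step with $t=t_1,t_1/2,\dots,\rho/p$. The probabilities in (A.3) sum to at most $Ce^{-cm\rho^q}$. If no step fails, the final polynomial is within $\rho/(2p)$ of $P^*$ in the norm $\|\cdot\|$. Its values on $I$ are then within $\rho/2+C_0\delta\le\rho$ of $\theta$. ◇

**Proof of Theorem 1.** Parts (a) and (c) use two hypotheses, transferred to the innovations as in Feng and Beran (2013). Let $u$ be real, with $\hat u\in C_c^\infty$, $\|u^{(k)}\|_\infty\le B$ and $u^{(\nu)}(0)>0$. Put $g_n(x)=h^ku((x-x_0)/h)$, so that $\pm g_n\in\mathcal C^k(B)$ for large $n$. Define

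$$\eta_j=\frac{h^k}{2\pi}\int\frac{\hat u(t)}{A(e^{-\mathrm it/m})}e^{\mathrm it(j-nx_0)/m}dt,\qquad j\in\mathbb Z.$$

For large $n$, (1.2) shows that $\eta\in\ell^2$, and $(a*\eta)_i=g_n(i/n)$. Thus the data under $\pm g_n$ are one and the same function of $\varepsilon\pm\eta$.

Suppose that an estimator has radius less than $g_n^{(\nu)}(x_0)$. Its sign then tests $g_n$ against $-g_n$ with both error probabilities at most $\beta$. Writing $\mathrm{TV}_n$ for the total variation distance between the laws of $\varepsilon$ and $\varepsilon+2\eta$, we conclude that

$$\mathrm{TV}_n<1-2\beta\quad\Longrightarrow\quad R_n(x_0)\ge h^{k-\nu}u^{(\nu)}(0).\tag{A.4}$$

*Part (a).* We may assume $J<\infty$. Take $h=h_2$. By (1.2) and (4.1), $\|\eta\|_2\to\|u\|_{(\alpha)}/a_*$ and $\|\eta\|_\infty=O(m^{-1/2})$.

We use the following result of Hájek and Šidák (1967, Section VI.2.1). Consider finite shift vectors with sum zero, maximal absolute entry tending to zero, and squared norm tending to $b^2/J>0$. The log likelihood ratio of the shifted to the unshifted iid sample is then asymptotically $N(-b^2/2,b^2)$ under the latter. In particular, the total variation distance tends to $2\Phi(b/2)-1$.

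The conclusion on total variation extends to square summable shifts. Indeed, finite sequences with sum zero are dense in $\ell^2$, the squared Hellinger distance is subadditive over products, and $H^2(t)\le Jt^2/4$. Therefore

$$\mathrm{TV}_n\to2\Phi\big(\sqrt J\,\|u\|_{(\alpha)}/a_*\big)-1,$$

and (A.4) applies whenever $\|u\|_{(\alpha)}\le s<z_\beta a_*J^{-1/2}$.

Take a function that nearly attains $\Omega(s)$. Convolve it with a nonnegative Schwartz approximate identity whose Fourier transform has compact support. This preserves both constraints and changes the $\nu$-th derivative at zero arbitrarily little. Hence $\liminf n^{r_\nu}R_n\ge\Omega(s)$. Now let $s$ increase to $z_\beta a_*J^{-1/2}$.

*Part (b).* We may assume $d\ne0$. The idea is that the contribution of a block of past innovations is itself an admissible trend.

First we interpolate the coefficients $a_j$. In Cauchy's formula, deform the contour to a circle of radius $s_0$ slightly larger than $1$, slit along $[1,s_0]$. This gives

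$$a_j=\frac{\sin\pi d}\pi\int_1^{s_0}(s-1)^{-d}A_0(s)s^{-j-1}ds+O(s_0^{-j}).$$

Replace $j$ by a real $t$ in the integral, and interpolate the remainders by translates of a smooth bump function. We obtain a smooth function $a(t)$ with $a(j)=a_j$. By Watson's lemma, for each $i\ge0$,

$$a^{(i)}(t)\sim(-1)^i\pi^{-1}\sin(\pi d)A_0(1)\Gamma(i+1-d)\,t^{d-1-i}\qquad(t\to\infty).\tag{A.5}$$

All these constants are nonzero.

Fix an integer $S\ge6/(1-2\beta)$, and put $L=\lceil Dn\max(x_0,h_2)\rceil$ with $D\ge1$. Using $S$ further independent copies of the innovation sequence, define

$$Z_s(x)=\sum_{j=L}^{2L-1}a(nx+j)\,\varepsilon_{-j,s},\qquad x\ge0,\quad1\le s\le S.$$

For $0\le i\le k$, (A.5) and (4.1) give

$$E\sup_{x\ge0}|Z_s^{(i)}(x)|\le\int_0^\infty E|Z_s^{(i+1)}(x)|\,dx\le Cn^iL^{d-1/2-i}\le CD^{d-1/2}.$$

Fix $D$ so large that $g_s=\sum_{s'\ne s}Z_{s'}$ belongs to $\mathcal C^k(B)$ with probability at least $1/2$.

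Let $\xi_i'$ be $\xi_i$ with the terms in $\varepsilon_{-L},\dots,\varepsilon_{-2L+1}$ removed, and put

$$Y_i=\sum_{s=1}^SZ_s(i/n)+\xi_i'.$$

For every $s$, these data follow model (1.1) with the random trend $g_s$. The errors $Z_s(i/n)+\xi_i'$ have the correct law and are independent of $g_s$. So, if $\hat g$ has radius $\rho$, each of the events $\{|\hat g-g_s^{(\nu)}(x_0)|\le\rho\}$ has probability at least $(1-2\beta)/2$. The expected number of these events that occur is at least $3$.

Two of them can occur together only if $|Z_s^{(\nu)}(x_0)-Z_{s'}^{(\nu)}(x_0)|\le2\rho$ for some $s\ne s'$. By (A.5), each such difference is a weighted sum of $L$ centred iid variables, with all weights of exact order $n^\nu L^{d-1-\nu}$. It is therefore asymptotically normal, uniformly in $x_0$, and its standard deviation has exact order $\pi_n(x_0)$.

If $\rho\le c\pi_n(x_0)$ with $c$ small and $n$ large, the probability that two events occur together is thus at most $1/S$. The expected number of events that occur is then at most $2$, a contradiction.

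*Part (c).* Take $h=h_q$, and choose $u$ so that $\hat u$ also vanishes near zero. Under (F), each derivative of $t\mapsto m^d/A(e^{-\mathrm it/m})$ is bounded on the support of $\hat u$, uniformly in large $m$. Integration by parts gives, for every $N$,

$$|\eta_j|\le C_N\,\delta\,(1+|j-nx_0|/m)^{-N}.$$

Hence $\mathrm{TV}_n^2\le\sum H^2(2\eta_j)\le C\sum|\eta_j|^q\le Cm\delta^q=C$. Multiplying $u$ by a small constant makes this bound less than $(1-2\beta)^2$, and (A.4) applies. ◇

**Proof of Theorem 2.** By Theorem 1(a), only the upper bound is needed. Let $h=h_2$, and fix $s>z_\beta a_*J^{-1/2}$ and $\kappa>0$. Take $K$ and $\mu$ from Lemma 1, and put

$$\hat g_0=h^{-\nu}m^{-1}\sum_iK((i-nx_0)/m)Y_i.$$

Let $u(t)=g(x_0+ht)$. Then $h^\nu E\hat g_0$ is a Riemann sum for $\int Ku$. Split $u$ into its Taylor polynomial of degree $k-1$ and a remainder. For the polynomial, the summation error is $O(m^{-N})$ for every $N$, by Poisson summation. The remainder and its derivative are $O(h^k)$ on the support of $K$, so their summation error is $O(h^k/m)$. By (4.2), uniformly in $g$,

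$$|E\hat g_0-g^{(\nu)}(x_0)|\le h^{k-\nu}\{B\|\mu\|_1+o(1)\}.$$

By (4.1), $\hat g_0-E\hat g_0=h^{k-\nu}\sum W_j\varepsilon_j$, with $W$ as in Lemma 2.

We now add a one-step correction, in the manner of efficient location estimation (Stone, 1975). By (3.1) there is $\phi\in C_c^\infty$ with $E\phi'(\varepsilon_0)=1$ and $z_\beta^2a_*^2E\phi^2(\varepsilon_0)<s^2$. Apply Lemma 4 with

$$\chi(x)=\phi(x)-E\phi(\varepsilon_0)-x,\qquad V_j=W_j\,1\{|j-nx_0|\le Tm\},$$

and set $\hat g=\hat g_0+h^{k-\nu}S_n$. Uniformly in $g$, we have $h^{\nu-k}(\hat g-E\hat g_0)=N_n+o_P(1)$, where

$$N_n=\sum_{|j-nx_0|\le Tm}W_j\{\phi(\varepsilon_j)-E\phi(\varepsilon_0)\}+\sum_{|j-nx_0|>Tm}W_j\varepsilon_j.$$

Since $K\ne0$, Lemma 2 allows us to fix $T$ so that $\limsup z_\beta^2\operatorname{var}N_n<s^2\|K\|_{(-\alpha)}^2$. As $\|W\|_\infty\to0$, Lindeberg's theorem shows that every subsequential limit of $N_n$ is centred normal, possibly degenerate, with variance at most $\limsup\operatorname{var}N_n$. Thus, for large $n$, all $g$ and either sign,

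$$P_g\{\pm h^{\nu-k}(\hat g-E\hat g_0)>s\|K\|_{(-\alpha)}\}\le\beta.$$

It follows that

$$\limsup_nn^{r_\nu}R_n(x_0)\le s\|K\|_{(-\alpha)}+B\|\mu\|_1\le\Omega(s)+\kappa.$$

Let $\kappa\to0$, and let $s$ decrease to $z_\beta a_*J^{-1/2}$. The last assertion of the theorem follows from Remark 1. ◇

**Proof of Theorem 3.** The lower bound is Theorem 1(b) and (c). If $d\ne0$ and $x_0<h_2$, then $\pi_n(x_0)=n^{-r_\nu}$, and the upper bound follows from (2.3).

In the remaining cases take $h=h_q$, and let $M$ and $w_i$ be as in Section 2.1. If $d\ne0$, then $M=nx_0$ for large $n$, and $m/M\le h_q/h_2$. So Lemma 3 applies in all remaining cases. By (4.1), its approximation error is $C\delta$.

*The weights.* Write $\sum w_i\xi_i=\sum_{j\le M}U_j\varepsilon_j$, where $U_j=\sum_iw_ia_{i-j}$. We claim that

$$|U_j|\le Ch^{-\nu}m^{d-1}\{1+(M-j)/m\}^{d-1-\nu}.\tag{A.6}$$

For $M-j\le3m$, sum by parts, using (2.1) and $\sum_{i\le l}a_i=O((1+l)^d)$, which follows from (2.2). For $M-j>3m$, apply (2.2) to $\Delta^\nu a$. On the support of $w$, the sequence $a_{i-j}$ is then within $Cm^\nu(M-j)^{d-1-\nu}$ of a polynomial in $i$ of degree less than $\nu$ (the zero polynomial if $\nu=0$). The weights annihilate this polynomial, and $\sum|w_i|\le Ch^{-\nu}$. This proves (A.6).

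If $d\ne0$, (A.6) gives

$$\sum_{j\le M/2}U_j^2\le Cn^{2\nu}M^{2d-1-2\nu}=C\pi_n^2(x_0).\tag{A.7}$$

If $d=0$, the same sum is $O(h^{-2\nu}e^{-cM})=o(h^{2k-2\nu})$.

*The estimator.* Divide the integers in $(M/2,M]$, from right to left, into blocks $I_1,I_2,\dots$ of between $m$ and $2m$ consecutive elements. By (A.6), $|U_j|\le Ch^{-\nu}m^{d-1}\ell^{d-1}$ on $I_\ell$.

Choose $\zeta>0$ with $4\zeta<1-2d$ and $\delta n^{2\zeta}\to0$. Then choose $N$ in Lemma 5 with $(N-2)\zeta>1/2$. For a large constant $D$, put

$$\rho_\ell=D\delta\ell^\zeta,\qquad\tau_\ell=D\delta\ell^{2\zeta}.$$

Both tend to zero uniformly over the blocks. On $I_\ell$, apply Lemma 6 with $\rho=\rho_\ell$, once for each parity. For $j\in I_\ell$, let $\tilde\theta_j$ be the estimate computed from the parity opposite to that of $j$; this is sample splitting as in Schick (1986). Define

$$\hat\theta_j=\tilde\theta_j+\phi_{\tau_\ell}(X_j-\tilde\theta_j),\qquad\hat g=\sum_iw_iY_i-\sum_{M/2<j\le M}U_j(X_j-\hat\theta_j).$$

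Then

$$\hat g-\sum_iw_ig(i/n)=\sum_{j\le M/2}U_j\varepsilon_j+\sum_{M/2<j\le M}U_j(\hat\theta_j-\theta_j).\tag{A.8}$$

*The error.* Consider the even indices in the last sum. Let $E$ be the event that $|\tilde\theta_j-\theta_j|\le\rho_\ell$ for all $\ell$ and all even $j\in I_\ell$. Lemma 3, and Lemma 6 applied conditionally on $\mathcal F_0$, give

$$P(E^c)\le C\sum_{\ell\ge1}e^{-cD^q\ell^{\zeta q}}+Cne^{-c\sqrt m}+C/n.$$

Fix $D$ so that this is at most $\beta/4$ for large $n$.

Condition on $\mathcal F_0$ and on the innovations with odd positive index. This determines $E$ and the numbers $t_j=\theta_j-\tilde\theta_j$ for even $j$. The variables $\hat\theta_j-\theta_j=\phi_{\tau_\ell}(\varepsilon_j+t_j)-t_j$, $j$ even, are conditionally independent. On $E$, by Lemma 5 and (4.1), the conditional mean of their weighted sum is bounded in absolute value by

$$Ch^{-\nu}m^d\sum_\ell\ell^{d-1}\tau_\ell\,\ell^{-N\zeta}\le Ch^{k-\nu}\sum_\ell\ell^{d-1-(N-2)\zeta}\le Ch^{k-\nu}.$$

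Its conditional variance is at most

$$Ch^{-2\nu}m^{2d-1}\sum_\ell\ell^{2d-2}\tau_\ell^{2-q}\le Ch^{2k-2\nu}\sum_\ell\ell^{2d-2+4\zeta}\le Ch^{2k-2\nu}.$$

The same bounds hold for the odd indices.

Apply Chebyshev's inequality to these two sums and, using (A.7) or its counterpart for $d=0$, to the first sum in (A.8). Together with the bias bound in (2.1), this gives

$$P_g\big\{|\hat g-g^{(\nu)}(x_0)|>C\big(h_q^{k-\nu}+\pi_n(x_0)\big)\big\}\le\beta$$

for a sufficiently large $C$ and all large $n$, uniformly in $g$ and $x_0$. ◇

## References

Armstrong, T.B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*, 86, 655–683.

Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: general theory and applications. *Ann. Statist.*, 46, 3767–3804.

Beran, J. and Feng, Y. (2002). Local polynomial fitting with long-memory, short-memory and antipersistent errors. *Ann. Inst. Statist. Math.*, 54, 291–311.

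Donoho, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.*, 22, 238–270.

Feng, Y. and Beran, J. (2013). Optimal convergence rates in non-parametric regression with fractional time series errors. *J. Time Ser. Anal.*, 34, 30–39. Theorem and remark numbers refer to the preprint of January 2007.

Flajolet, P. and Odlyzko, A. (1990). Singularity analysis of generating functions. *SIAM J. Discrete Math.*, 3, 216–240.

Gruber, H. and Jirak, M. (2022). Time-varying first-order autoregressive processes with irregular innovations. arXiv:2201.09346.

Hájek, J. and Šidák, Z. (1967). *Theory of Rank Tests*. New York: Academic Press.

Hall, P. and Hart, J.D. (1990). Nonparametric regression with long-range dependence. *Stochastic Process. Appl.*, 36, 339–351.

Hall, P. and Van Keilegom, I. (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli*, 15, 614–633.

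Hallin, M., Taniguchi, M., Serroukh, A. and Choy, K. (1999). Local asymptotic normality for regression models with long-memory disturbance. *Ann. Statist.*, 27, 2054–2080.

Huber, P.J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.*, 35, 73–101.

Huber, P.J. (1968). Robust confidence limits. *Z. Wahrsch. Verw. Gebiete*, 10, 269–278.

Ibragimov, I.A. and Has'minskii, R.Z. (1981). *Statistical Estimation: Asymptotic Theory*. New York: Springer.

Jirak, M., Meister, A. and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.*, 42, 1970–2002.

Meister, A. and Reiß, M. (2013). Asymptotic equivalence for nonparametric regression with non-regular errors. *Probab. Theory Related Fields*, 155, 201–229.

Reiß, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli*, 23, 1022–1055.

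Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.*, 14, 1139–1151.

Schmidt-Hieber, J. (2014). Asymptotic equivalence for regression under fractional noise. *Ann. Statist.*, 42, 2557–2585.

Stone, C.J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.*, 3, 267–284.

Stone, C.J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.*, 8, 1348–1360.

Wang, Y. (1996). Function estimation via wavelet shrinkage for long-memory data. *Ann. Statist.*, 24, 466–484.

Young, E.H., Shah, R.D. and Samworth, R.J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.
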